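# Can a Low-Rank Preconditioner Preserve the Polyak–Ruppert CLT? A Reversed Stabilization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider averaged stochastic gradient descent (SGD) in $\mathbb R^d$ with step size $\eta_t\propto t^{-\alpha}$, $1/2<\alpha<1$. An and Huo showed that a uniformly positive definite, data-driven preconditioner $P_t$ leaves the central limit theorem (CLT) intact if $\|P_t-P_{t-1}\|\le Ct^{-\beta}$ with $\beta>(\alpha+1)/2$. We show that this condition is exactly reversed when $P_t$ has rank $r<d$ and its nonzero eigenvalues are bounded above and away from zero.

Let the risk be smooth and strongly convex, with bounded noise variance. If $\beta>(\alpha+1)/2$ and $C$ is deterministic, no such preconditioner gives a root-$n$ consistent average under $r+2$ mutually absolutely continuous data laws with affinely independent minimizers. At $\beta=(\alpha+1)/2$ we construct projections of every rank $r\ge1$ that give the CLT with the full sandwich covariance, on regular problems with nondegenerate noise having all moments. The projections are steered by an auxiliary SGD run and converge to a singular matrix.

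If $C$ may be random, the boundary moves to $(3-\alpha)/2$. Our construction attains every smaller exponent. In the Gaussian location model, a rank-$r$ preconditioner attaining this exponent is almost surely inconsistent for almost every parameter. The same exponent is the exact threshold for the CLT about the limit point when $P_t$ is uniformly positive definite and the loss ignores some coordinates. In that merely convex setting, the rate $\beta=1$ suggested by An and Huo is not enough.

*MSC:* 62L20, 62F12, 60F05. *Keywords:* Polyak–Ruppert averaging, low-rank preconditioning, stabilization threshold, lower bound.

## 1. Introduction

Online confidence intervals for a risk minimizer rest on one limit theorem. Let $F(x)=\mathbb E f(x,\zeta)$ have minimizer $x^*$, and let $H$ and $S$ be the Hessian and the gradient covariance there. The average $\bar x_n$ of the first $n$ SGD iterates satisfies [16, 17]

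$$\sqrt n\,(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}).\tag{1}$$

Adaptive methods multiply the gradient by a matrix computed from past data:

$$x_{t+1}=x_t-\eta_tP_t\nabla f(x_t,\zeta_t),\qquad \eta_t=\eta_0t^{-\alpha},\quad \tfrac12<\alpha<1.\tag{2}$$

An and Huo [1, Theorems 3.4 and 5.4] proved that, under standard regularity conditions, (1) survives if $M_t=(P_tH)^{-1}$ is bounded and has increments of order $t^{-\beta}$ with $\beta>(\alpha+1)/2$. When $P_t$ is uniformly positive definite, meaning $p_-I\preceq P_t\preceq p_+I$ with $p_->0$, this is a condition on the increments of $P_t$ itself.

The condition on $P_t$ still makes sense when $M_t$ is unbounded or does not exist. Memory-saving optimizers, for example, project the gradient onto a low-dimensional subspace that they revise over time [13, 19]. For $\beta\le1$ such a subspace can sweep through every direction infinitely often, so one might hope that the theorem extends. We therefore ask:

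> *At which stabilization rates is the Polyak–Ruppert CLT possible when the drift matrix $P_tH$ is singular?*

**Contribution I: the sufficient condition becomes an obstruction.** A preconditioner of rank $r<d$ with $\beta>(\alpha+1)/2$ cannot be root-$n$ consistent under $r+2$ mutually absolutely continuous data laws whose minimizers are affinely independent (Theorem 3.2). This holds for smooth, strongly convex risks with bounded noise variance, however the subspace is chosen from the data. It also covers positive definite matrices whose $d-r$ smallest eigenvalues are $O(t^{-\gamma})$ with $\gamma>1-\alpha$.

**Contribution II: full efficiency at the threshold.** At $\beta=(\alpha+1)/2$ we construct projections of any rank $r\ge1$ for which (1) holds in all $d$ coordinates (Theorem 4.2). The construction uses an auxiliary SGD run and needs nondegenerate noise with all moments. Its projections have summable increments almost surely. Thus a preconditioner can converge to a rank-one matrix and lose no first-order efficiency.

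**Contribution III: a second threshold.** If the constant in the rate may depend on the sample path, the construction attains any $\beta<(3-\alpha)/2$. In the Gaussian location model, a rank-$r$ preconditioner with exponent $(3-\alpha)/2$ is inconsistent with probability one, for almost every parameter (Theorem 5.1).

**Contribution IV: singular Hessians.** An and Huo suggest heuristically that the threshold may become $\beta\ge1$ for merely convex risks [1, Section 7]. We take a loss that ignores some coordinates and center the average at the limit of the iterates. For uniformly positive definite preconditioners, the exact condition is then $\beta>(3-\alpha)/2$, a number strictly above one (Theorem 5.3).

**Roadmap of the core results.** A low-rank step cannot leave the affine subspace $x_t+\operatorname{range}P_t$. That subspace moves only by pivoting about the current iterate, so its progress is an angle multiplied by a lever arm. Lemma 3.1 shows that descent keeps the lever arm short. Theorem 4.2 uses the fact that noise keeps it from falling much below $\sqrt{\eta_t}$. The distance that can be covered after time $n$ is then about $n^{1-\beta-\alpha/2}$, which equals the statistical error $n^{-1/2}$ at $\beta=(3-\alpha)/2$.

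### 1.1 Related Work

*Preconditioned limit theorems.* The results in [1, 2, 8, 12] concern full-rank preconditioners. Two-time-scale averaging [15] allows a growing ratio of step sizes, but the blocks are fixed and neither step size is summable. The tightness example in [1, Proposition 3.5] consists of prescribed scalar sequences, whereas all our statements concern the recursion (2).

*Low-rank optimization.* He et al. [10] show that the particular subspace selection of [19] can fail under noise, and they repair it with random projections. Liang et al. [13] analyze continuously updated subspaces in continuous time. Our lower bounds apply to every selection rule that obeys a speed limit.

*Degenerate dynamics.* It is classical that rank-one adaptive filters slow down when the gain is large relative to the excitation [5, 18]. The effect is related to the Zeno effect [14], and it is the idea behind Lemma 3.1. Converting oscillation into net motion, as our construction does, is a familiar device in control [4].

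*Statistical antecedents.* Theorem 5.1 uses Le Cam's principle that superefficiency is confined to a null set [11]. Dereich and Kassing [9] prove a CLT for unpreconditioned averaged SGD in the directions normal to a manifold of minimizers. Theorem 5.3 concerns the motion along the set of minimizers.

To our knowledge, the last three rows of the following table are new. The two middle equivalences are stated for the Gaussian location model in Corollary 5.2.

| Setting | Rate constant | The CLT holds for |
|---|---|---|
| $P_t$ and $H$ nondegenerate [1] | deterministic | every rule if $\beta>(\alpha+1)/2$ |
| $P_t$ of rank $r<d$ | deterministic | some rule iff $\beta\le(\alpha+1)/2$ |
| $P_t$ of rank $r<d$ | random | some rule iff $\beta<(3-\alpha)/2$ |
| Loss ignores some coordinates | either | every rule iff $\beta>(3-\alpha)/2$ |

Section 2 fixes the model. Sections 3 and 4 treat the two sides of the first threshold, and Section 5 treats the second. Section 6 lists limitations. The proofs are in the supplement.

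## 2. Setup and Assumptions

The data $\zeta_t$ are i.i.d., $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$, and $x_1$ is deterministic. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put

$$\xi(x,\zeta)=\nabla f(x,\zeta)-\nabla F(x),\qquad \mathcal E(x)=F(x)-F(x^*),$$

and abbreviate $\xi_t=\xi(x_t,\zeta_t)$, $g_t=\nabla f(x_t,\zeta_t)$, $\Delta_t=x_t-x^*$ and $\mathcal E_t=\mathcal E(x_t)$.

### 2.1 Assumptions

**Assumption 1 (Curvature and Variance).** $F$ is $\mu$-strongly convex and $L$-smooth. For every $x$, $\mathbb E\xi(x,\zeta)=0$ and $\mathbb E|\xi(x,\zeta)|^2\le\sigma^2$.

Section 3 uses only this assumption. The positive results also use the next one.

**Assumption 2 (Regularity).**

- (a) $\nabla F(x)=H(x-x^*)+O(|x-x^*|^2)$ as $x\to x^*$.
- (b) $\sup_x\mathbb E|\xi(x,\zeta)|^p<\infty$ for every $p$.
- (c) $\mathbb E[\xi(x,\zeta)\xi(x,\zeta)^\top]\succeq s_-I$ for all $x$ and some $s_->0$.
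- (d) The map $x\mapsto\xi(x,\zeta)$ is continuous in $L^2$ at $x^*$.

The *Gaussian location model* has $f(x,\zeta)=|x-\zeta|^2/2$ and $\zeta\sim\mathcal N(\theta,I)$. It satisfies both assumptions, with $x^*=\theta$ and constants that do not depend on $\theta$.

### 2.2 Low-Rank Rules

A *rule* is a sequence of measurable maps $(\zeta_1,\dots,\zeta_{t-1})\mapsto P_t$ into the symmetric matrices. Its memory and computation are unrestricted.

**Definition 2.1 (Rank).** Let $1\le r<d$. A rule has *effective rank $r$* if every $P_t$ has $r$ eigenvalues in $[p_-,p_+]$ and the others in $[0,\nu_t]$. Here $0<p_-\le p_+$ and $\nu_t\le p_-/2$ are deterministic, and $\sum_t\eta_t\nu_t<\infty$. The rule has *rank $r$* if $\nu_t\equiv0$.

Let $U_t$ be the span of the top $r$ eigenvectors, and let $\Pi_t$ be the orthogonal projection onto it. The spectral gap is at least $p_-/2$, so the Davis–Kahan theorem [7] gives

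$$\|\Pi_t-\Pi_{t-1}\|\le(2/p_-)\|P_t-P_{t-1}\|.\tag{3}$$

**Definition 2.2 (Stabilization).** A rule has *stabilization rate* $\beta$ if, almost surely, $\|P_t-P_{t-1}\|\le Ct^{-\beta}$ for all $t\ge2$, with $C$ deterministic. It has *eventual rate* $\beta$ if this holds with a finite random $C$.

The first notion corresponds to [1, Definition 3.1].

## 3. The Reversed Threshold

For a subspace $U$, split the excess risk as

$$\mathcal E(x)=\Phi(x,U)+V(x,U),\qquad \Phi(x,U)=\min_{v\in U}\mathcal E(x+v).$$

Steps inside $U$ can remove $V$, but they leave $\Phi$ unchanged. Write $\Phi_t=\Phi(x_t,U_t)$ and $V_t=V(x_t,U_t)$.

**Lemma 3.1 (Freezing).** *Let Assumption 1 hold. Consider a rule of effective rank $r$ with $\|P_t-P_{t-1}\|\le\omega_t$, where $\omega_t$ is deterministic and*

$$\sum_t\omega_t^2/\eta_t<\infty.\tag{4}$$

*For every $R$ there are deterministic $\chi_n\to0$ such that, for all large $n$,*

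$$\mathbb E\Big[\sum_{t\ge n}|\Phi_{t+1}-\Phi_t|\,\Big|\,\mathcal F_{n-1}\Big]\le\chi_n\qquad\text{on }\{\mathcal E_n\le R\}.$$

The rule must therefore commit to an affine subspace by a deterministic time, when the data cannot yet exclude any of the candidate laws.

**Theorem 3.2 (Impossibility above the Threshold).** *Fix a loss $f$ and mutually absolutely continuous data laws $Q_1,\dots,Q_{r+2}$. Suppose that each satisfies Assumption 1 and that their minimizers $x_1^*,\dots,x_{r+2}^*$ are affinely independent. Let a rule of effective rank $r$ have stabilization rate*

$$\beta>\frac{\alpha+1}{2},$$

*or more generally satisfy (4). Then under at least one $Q_i$ we have $\liminf_t|x_t-x_i^*|>0$ with positive probability, and $\sqrt n(\bar x_n-x_i^*)$ is not bounded in probability.*

In a model of mutually absolutely continuous laws, the minimizers at which such a rule is root-$n$ consistent thus lie in one $r$-dimensional affine subspace. A constant rank-$r$ preconditioner has the same limitation. The theorem covers any subspace tracker whose increments are at most $C/t$, the rate achieved by the constructions of [1] with bounded inputs.

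**Remark 3.1 (Why the exponents agree).** The term that produces the threshold in [1] is of order $n^{-1/2}\sum_{t\le n}\omega_t/\sqrt{\eta_t}$. By Cauchy–Schwarz it tends to zero under (4). The same series therefore makes a full-rank preconditioner harmless and freezes a low-rank one.

## 4. An Efficient Low-Rank Construction

Fix $\beta<(3-\alpha)/2$. Choose $0<\tau<(1-\alpha)/16$ so small that

$$\beta_\tau:=\frac{3-\alpha}{2}-8\tau\ge\beta.$$

Note that $\beta_\tau>1$. Fix also a constant $K\ge1$.

### 4.1 A Slowly Moving Target

Let $\gamma_t=t^{-(1-\tau)}$ and $v_1=w_1=x_1$, and set

$$v_{t+1}=v_t-\gamma_t\nabla f(v_t,\zeta_t),\qquad w_{t+1}=w_t+\gamma_t(v_t-w_t).$$

The smoothing keeps the average of $w_t$ efficient while making its steps almost as short as $t^{-3/2}$.

### 4.2 Turning the Subspace

We take $P_t=\Pi_t$, with any fixed $r$-dimensional $U_1$. For $t\ge2$ put $e_t=x_t-w_t$, $\rho_t=t^{-1/2+3\tau}$ and

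$$\omega_t=\begin{cases}Kt^{-(\alpha+1)/2}&\text{if }|(I-\Pi_{t-1})e_t|>\rho_t,\\ t^{-\beta_\tau}&\text{otherwise.}\end{cases}$$

We turn $U_{t-1}$ toward $e_t$ through an angle of at most $\omega_t$. If $e_t\in U_{t-1}$, let $U_t=U_{t-1}$. Otherwise write

$$e_t=|e_t|(p\cos\phi+q\sin\phi),\qquad 0<\phi\le\pi/2,$$

with unit vectors $p\in U_{t-1}$ and $q\perp U_{t-1}$. When $\phi=\pi/2$, choose $p$ measurably. With $\vartheta=\min(\phi,\omega_t)$, let $U_t$ be spanned by $U_{t-1}\cap p^\perp$ and $p\cos\vartheta+q\sin\vartheta$.

Denote the lengths of the components of $e_t$ before and after the turn by

$$a_t^-=|\Pi_{t-1}e_t|,\quad b_t^-=|(I-\Pi_{t-1})e_t|,\quad a_t=|\Pi_te_t|,\quad b_t=|(I-\Pi_t)e_t|.$$

Here $b_t$ is the distance from the target to $x_t+U_t$, and $a_t$ is the lever arm.

**Lemma 4.1 (One-Step Geometry).** *Let $\delta_t=|w_{t+1}-w_t|$. Then $\|\Pi_t-\Pi_{t-1}\|\le\omega_t$, and*

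$$b_{t+1}\le b_{t+1}^-\le b_t+\delta_t,\tag{5}$$

$$a_t\ge a_t^-+\omega_tb_t,\tag{6}$$

$$b_t\le b_t^--\tfrac12\omega_ta_t\quad\text{whenever }b_t>0.\tag{7}$$

**Theorem 4.2 (Efficiency at the Threshold).** *Let Assumptions 1 and 2 hold, and let $1\le r<d$. There is $K_0=K_0(\alpha,\eta_0,\mu,L,\sigma,s_-)$ such that, for $K\ge K_0$, the rank-$r$ rule above has the following properties.*

1. *It has stabilization rate $(\alpha+1)/2$.*
2. *It has eventual rate $\beta_\tau\ge\beta$. In particular, $P_t$ converges almost surely to a rank-$r$ projection.*
3. *The CLT (1) holds. More precisely,*

$$\sqrt n(\bar x_n-x^*)=-\frac1{\sqrt n}\sum_{t=1}^nH^{-1}\xi(x^*,\zeta_t)+o_P(1).\tag{8}$$

**Remark 4.1 (The intermediate range).** Let $(\alpha+1)/2<\beta<(3-\alpha)/2$. Freeze the subspace the first time that an increment would exceed $Ct^{-\beta}$. The resulting rule has stabilization rate $\beta$, and it coincides with the efficient rule with probability tending to one as $C\to\infty$. In this range, the failure probability in Theorem 3.2 can thus be made arbitrarily small, but not zero.

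## 5. The Second Threshold

### 5.1 Almost-Sure Failure of Low-Rank Rules

From the exponent $(3-\alpha)/2$ onward, no constant helps.

**Theorem 5.1 (Almost-Sure Inconsistency).** *Consider any rank-$r$ rule in the Gaussian location model. For Lebesgue-almost every $\theta$,*

$$\mathbb P_\theta\Big(\bar x_n\to\theta\ \text{ and }\ \|P_t-P_{t-1}\|=O\big(t^{-(3-\alpha)/2}\big)\Big)=0.$$

Theorems 3.2, 4.2 and 5.1 together give both thresholds, including their endpoints.

**Corollary 5.2 (Exact Thresholds).** *In the Gaussian location model with $1\le r<d$, call a rule valid if (1) holds for every $\theta\in\mathbb R^d$.*

1. *A valid rank-$r$ rule with stabilization rate $\beta$ exists if and only if $\beta\le(\alpha+1)/2$.*
2. *A valid rank-$r$ rule with eventual rate $\beta$ under every $\theta$ exists if and only if $\beta<(3-\alpha)/2$.*

### 5.2 Singular Hessians

Now let $x=(y,z)$, and suppose that $f(x,\zeta)$ depends only on $y$. Up to a rotation, regression with collinear covariates has this form. Write $P_t^{yy}$ and $P_t^{zy}$ for the blocks of $P_t$, and put $J_t=P_t^{zy}(P_t^{yy})^{-1}$. Then

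$$z_{t+1}-z_t=J_t(y_{t+1}-y_t).\tag{9}$$

For a constant preconditioner, $\bar z_n-z_\infty=J(\bar y_n-y^*)$ exactly, so the whole average satisfies a CLT about the limit of the iterates.

**Theorem 5.3 (Threshold without Strong Convexity).**

1. *Let the problem in $y$ satisfy Assumptions 1 and 2. Let $P_t$ be uniformly positive definite with eventual rate $\beta>(3-\alpha)/2$. Then $J_t\to J_\infty$ and $x_t\to x_\infty=(y^*,z_\infty)$ almost surely, and*
$$\sqrt n(\bar x_n-x_\infty)\xrightarrow{d}(Z,J_\infty Z),$$
*where $Z\sim\mathcal N(0,H^{-1}SH^{-1})$ is independent of $J_\infty$.*

2. *Let $d=2$, $f(x,\zeta)=(y-\zeta)^2/2$ and $\zeta\sim\mathcal N(y^*,1)$. For each $1<\beta\le(3-\alpha)/2$ there is a rule, not depending on $y^*$, with $\frac12I\preceq P_t\preceq\frac32I$ and stabilization rate $\beta$, for which $x_t$ and $J_t$ converge almost surely and*
$$n^{\beta+\alpha/2-1}\big\{\bar z_n-z_\infty-J_\infty(\bar y_n-y^*)\big\}\xrightarrow{P}c_*$$
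*for a constant $c_*>0$. At $\beta=(3-\alpha)/2$, the limit in part 1 is shifted by $(0,c_*)$. For smaller $\beta$, $\sqrt n|\bar x_n-x_\infty|\to\infty$ in probability.*

## 6. Discussion

The theorem of An and Huo cannot be extended to low-rank preconditioners by requiring faster stabilization. The rates that it permits are exactly those at which low-rank rules must fail. Motion along the kernel of $P_tH$ also produces a second exponent, $(3-\alpha)/2$. That motion is needed when $P_t$ is singular and is a source of error when $H$ is singular, so the two inequalities point in opposite directions.

**Limitations and open problems.**

1. **The auxiliary run.** The rule of Section 4 proves sharpness and is not proposed as a practical optimizer. In general it evaluates a second gradient per observation. In the Gaussian location model it needs none, because $g_t$ reveals $\zeta_t$. We do not know whether the observed gradients suffice in general.
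2. **The spectral gap.** Definition 2.1 separates the two groups of eigenvalues. Spectra with several intermediate decay rates are not covered.
3. **Centering.** Theorem 5.3 centers the average at its random limit. The failure in part 2 affects only the unidentified coordinate.
4. **Constants.** We have not determined the smallest admissible constant at $\beta=(\alpha+1)/2$.

# Supplement

## A. Deferred Proofs

We use throughout the inequalities $\frac\mu2|x-x^*|^2\le\mathcal E(x)\le\frac L2|x-x^*|^2$ and $2\mu\mathcal E\le|\nabla F|^2\le2L\mathcal E$.

### A.1 Proof of Lemma 3.1

*Turning the subspace.* Let $U,U'$ have projections with $\|\Pi-\Pi'\|=\omega\le1$, and write $V=V(x,U)$ and $V'=V(x,U')$. Let $v\in U$ minimize $F(x+v)$. Then

$$|v|^2\le2V/\mu\le2\mathcal E(x)/\mu,\qquad|\nabla F(x+v)|^2\le2L\mathcal E(x),\qquad|\Pi'v-v|\le\omega|v|.$$

Using $\Pi'v$ as a competitor in $U'$ gives

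$$V-V'\le|\nabla F(x+v)|\,\omega|v|+\tfrac L2\omega^2|v|^2\le C\omega\sqrt{\mathcal E(x)V}.$$

Together with the symmetric bound, this yields $|\sqrt V-\sqrt{V'}|\le C\omega\sqrt{\mathcal E(x)}$. Hence

$$|\Phi(x,U)-\Phi(x,U')|=|V-V'|\le C\omega\sqrt{\mathcal E(x)V'}+C\omega^2\mathcal E(x).\tag{10}$$

*Moving the iterate.* The function $\sqrt{\mathcal E}$ is $\sqrt{L/2}$-Lipschitz. So is $\sqrt{\Phi(\cdot,U)}$, which is a minimum of its translates and is constant along $U$. The component of $x_{t+1}-x_t$ orthogonal to $U_t$ has length at most $\eta_t\nu_t|g_t|$. Therefore

$$|\Phi(x_{t+1},U_t)-\Phi_t|\le C\eta_t\nu_t|g_t|\big(\sqrt{\mathcal E_t}+\sqrt{\mathcal E_{t+1}}\big).\tag{11}$$

*Summation.* Strong convexity on $x_t+U_t$ gives $|\Pi_t\nabla F(x_t)|^2\ge2\mu V_t$. Once $\eta_tLp_+\le1$, smoothness gives

$$\mathbb E[\mathcal E_{t+1}\mid\mathcal F_{t-1}]\le\mathcal E_t-\tfrac12\eta_t\nabla F(x_t)^\top P_t\nabla F(x_t)+C\eta_t^2\le\mathcal E_t-\mu p_-\eta_tV_t+C\eta_t^2.\tag{12}$$

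Let $\mathbb E'$ denote expectation given $\mathcal F_{n-1}$. On $\{\mathcal E_n\le R\}$, inequality (12) bounds $\sup_{t\ge n}\mathbb E'\mathcal E_t$, $\sup_{t\ge n}\mathbb E'|g_t|^2$ and $\sum_{t\ge n}\eta_t\mathbb E'V_t$ by a deterministic constant independent of $n$. Apply (10) at $x_{t+1}$ with $U=U_t$ and $U'=U_{t+1}$. With (3), (11) and Cauchy–Schwarz, we obtain

$$\begin{aligned}\mathbb E'\sum_{t\ge n}|\Phi_{t+1}-\Phi_t|&\le C\sum_{t\ge n}\big(\omega_t\sqrt{\mathbb E'V_t}+\omega_t^2+\eta_t\nu_t\big)\\&\le C\Big(\sum_{t\ge n}\frac{\omega_t^2}{\eta_t}\Big)^{1/2}+C\sum_{t\ge n}(\omega_t^2+\eta_t\nu_t).\end{aligned}$$

The last expression tends to zero. ∎

### A.2 Proof of Theorem 3.2

Let $\mathbb P_i$ be the law of the data sequence under $Q_i$, and take the constants of Assumption 1 common to all $i$. Affine dependence is a closed condition. So there is $\delta>0$ such that every $r$-dimensional affine subspace is at distance at least $\delta$ from some $x_i^*$.

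Each $x_n$ has a finite second moment, and by (12) these moments are bounded under each $\mathbb P_i$. Choose $R'$ such that $\mathbb P_1(|x_n|\le R')>0$ for all $n$, and let $R$ bound all $r+2$ excess risks on that ball. Fix $n$ so large that Lemma 3.1 holds under every $\mathbb P_i$ with $\chi_n\le\mu\delta^2/8$. The events

$$A_i=\{|x_n|\le R',\ \operatorname{dist}(x_i^*,x_n+U_n)\ge\delta\}\in\mathcal F_{n-1}$$

cover $\{|x_n|\le R'\}$, so $\mathbb P_1(A_i)>0$ for some $i$. The laws are equivalent on $\mathcal F_{n-1}$, and hence $\mathbb P_i(A_i)>0$.

Work under this $\mathbb P_i$. On $A_i$ we have $\Phi_n\ge\mu\delta^2/2$. By Markov's inequality, with conditional probability at least $1/2$,

$$\mathcal E_t\ge\Phi_t\ge\mu\delta^2/4\qquad\text{for all }t\ge n.$$

This proves the first assertion.

Suppose that $\sqrt N(\bar x_N-x_i^*)=O_P(1)$. Let $m=\lfloor N^{\kappa}\rfloor$ with $1/2<\kappa<\alpha$. Then $\sum_{t=N+1}^{N+m}\Delta_t=O_P(\sqrt N)=o_P(m)$. Since $\mathbb E|x_{t+1}-x_t|=O(\eta_t)$, the same sum equals $m\Delta_N+O_P(m^2\eta_N)=m\Delta_N+o_P(m)$. Thus $\Delta_N\to0$ in probability, which contradicts the first assertion. ∎

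### A.3 Pathwise Estimates

From here on, $O(\cdot)$ and $o(\cdot)$ bounds on random quantities hold almost surely, with constants that may be random. We use three elementary facts, in which $0<\lambda<1$ and $\varepsilon>0$.

**(F1)** If $0\le u_{t+1}\le(1-ct^{-\lambda})u_t+O(t^{-\lambda-\kappa})$ with $c>0$, then $u_t=O(t^{-\kappa})$. This is Chung's lemma [6].

**(F2)** Suppose that matrices $C_t$ are bounded with $\|C_t-C_{t-1}\|=O(1/t)$, and that $u_t=O(t^{-\lambda/2+\varepsilon})$. Then $\sum_{t\le n}t^\lambda C_t(u_t-u_{t+1})=O(n^{\lambda/2+\varepsilon})$. This follows by summation by parts, as in [1, Lemma 3.1].

**(F3)** For each $n$, take $m_n$ martingale differences whose moments of each order are bounded uniformly over the array. Their largest partial sum is $o(\sqrt{m_n}\,n^\varepsilon)$ in absolute value. This follows from the Burkholder and Doob inequalities and the Borel–Cantelli lemma.

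**Lemma S.1 (Pathwise Descent).** *Let $F$ be strongly convex and $L$-smooth, and let*

$$y_{k+1}=y_k-\gamma_kA_k(\nabla F(y_k)+\xi_k),\qquad\gamma_k=\gamma_0k^{-\lambda},\quad\tfrac12<\lambda<1.$$

*Assume that $0\preceq A_k\preceq p_+I$ is predictable. Assume that the $\xi_k$ are martingale differences with $\mathbb E[|\xi_k|^2\mid\mathcal F_{k-1}]\le\sigma^2$ and bounded moments of every order. Put $q_k=\nabla F(y_k)^\top A_k\nabla F(y_k)$ and $C_0=Lp_+^2\sigma^2\gamma_0^2$. For every $\varepsilon>0$, the following hold almost surely.*

*(i) For all large $s$ and all $t\in[s,2s]$,*

$$\mathcal E(y_t)+\frac12\sum_{k=s}^{t-1}\gamma_kq_k\le\mathcal E(y_s)+C_0(t-s)s^{-2\lambda}+s^{-\lambda+\varepsilon}.$$

*In particular, $y_t$ is bounded.*

*(ii) If $q_k\ge c\,\mathcal E(y_k)-O(k^{-\lambda})$ for some $c>0$, then $|y_t-x^*|=O(t^{-\lambda/2+\varepsilon})$.*

*Proof.* We may assume that $\varepsilon$ is small. Put $D_k=-\gamma_k\nabla F(y_k)^\top A_k\xi_k$, so that $D_k^2\le p_+\gamma_k^2q_k|\xi_k|^2$. Smoothness gives

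$$\mathcal E(y_{k+1})\le\mathcal E(y_k)-\gamma_kq_k+D_k+L\gamma_k^2(p_+q_k+p_+^2|\xi_k|^2).\tag{13}$$

We have $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. As in [3], it follows that for each $u>0$ the process

$$\exp\sum_{k=s}^{t-1}\Big(uD_k-\tfrac12u^2p_+\gamma_k^2q_k(|\xi_k|^2+\sigma^2)\Big),\qquad t\ge s,$$

is a supermartingale. The probability that it ever exceeds $s^2$ is at most $s^{-2}$. Take $u=s^{\lambda-\varepsilon/2}$, and note that $|\xi_k|^2=o(k^{\varepsilon/2})$. By Borel–Cantelli, for large $s$ and all $t\in[s,2s]$,

$$\sum_{k=s}^{t-1}D_k\le\frac14\sum_{k=s}^{t-1}\gamma_kq_k+2s^{-\lambda+\varepsilon/2}\log s.$$

Since $\lambda>1/2$, (F3) gives $\sum_{k=s}^{t-1}|\xi_k|^2\le\sigma^2(t-s)+o(s^\lambda)$, uniformly in $t\le2s$. Summing (13) proves the inequality in (i). Boundedness follows by summing it over dyadic windows.

For (ii), let $t=s+\lceil s^\lambda\rceil$. By (i), $\mathcal E(y_k)\ge\mathcal E(y_t)-O(s^{-\lambda+\varepsilon})$ for $k\in[s,t]$. The sum of $\gamma_k$ over this window is bounded above and away from zero. Applying (i) again gives

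$$(1+c')\,\mathcal E(y_t)\le\mathcal E(y_s)+O(s^{-\lambda+\varepsilon})$$

for some $c'>0$. Iterate along $s_{j+1}=s_j+\lceil s_j^\lambda\rceil$. Since $s_{j+1}/s_j\to1$, we get $\mathcal E(y_{s_j})=O(s_j^{-\lambda+\varepsilon})$. Part (i) covers the intermediate times. ∎

### A.4 Proof of Lemma 4.1

Since $x_{t+1}-x_t\in U_t$, we have $b_{t+1}^-\le b_t+\delta_t$. The other claims are trivial if $e_t\in U_{t-1}$. Otherwise $\|\Pi_t-\Pi_{t-1}\|=\sin\vartheta\le\omega_t$, and

$$(a_t^-,b_t^-)=|e_t|(\cos\phi,\sin\phi),\qquad(a_t,b_t)=|e_t|\big(\cos(\phi-\vartheta),\sin(\phi-\vartheta)\big).$$

Thus $a_t\ge a_t^-$ and $b_t\le b_t^-$. This gives (5), and it gives (6) when $b_t=0$.

If $b_t>0$, then $\vartheta=\omega_t$. Monotonicity of the sine gives $\int_{\phi-\vartheta}^\phi\sin\ge\vartheta\sin(\phi-\vartheta)$, which is (6). Concavity and nonnegativity of the cosine on $[0,\pi/2]$ give $\int_{\phi-\vartheta}^\phi\cos\ge\frac\vartheta2\cos(\phi-\vartheta)$, which is (7). ∎

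### A.5 Proof of Theorem 4.2

Part 1 follows from Lemma 4.1. Below, $c$ and $C$ denote positive constants depending only on $(\alpha,\eta_0,\mu,L,\sigma,s_-)$. Inequalities hold almost surely for large $n$, where "large" may depend on $K$ and on the path.

Put $G_t=\Pi_t\nabla F(x_t)$ and $h_n=n^{1/2-\alpha}$. Our choice of $\tau$ gives $\rho_n=o(n^{-\alpha/2})$, and $n^{-\alpha/2}=o(h_n)$.

Lemma S.1(ii) and (F1) show that $v_t-x^*$ and $w_t-x^*$ are $O(t^{-(1-\tau)/2+\varepsilon})$ for every $\varepsilon>0$. Hence

$$|w_t-x^*|=o(\rho_t),\qquad\delta_t=O(t^{-3/2+2\tau}),\qquad\sum_{t\ge n}\delta_t=o(\rho_n).\tag{14}$$

Splitting the inner product in $\mu|\Delta_t|^2\le\nabla F(x_t)^\top\Delta_t$ along $U_t$ and $U_t^\perp$ gives

$$\mu|\Delta_t|\le|G_t|+L\big(b_t+|w_t-x^*|\big).\tag{15}$$

**Step 1: two window inequalities.** Fix deterministic sequences $m=m_n\le n$ and $\ell=\ell_n$ with $\ell n^\alpha\to\infty$. Set

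$$W=a_{n+m}+\sum_{t=n}^{n+m-1}\eta_t|G_t|+\sqrt m\,n^{-\alpha+\tau}.$$

We claim that

$$\sum_{t=n+1}^{n+m}\omega_tb_t\le W,\qquad\#\{n\le t<n+m:a_t\le\ell\}\le C\ell n^{2\alpha}W.\tag{16}$$

Let $\psi(u)$ be either $|u|$ or $(|u|^2+\ell^2)^{1/2}$, and put

$$X_t=\psi(\Pi_te_t-\eta_t\Pi_t\xi_t)-\psi(\Pi_te_t).$$

Both choices of $\psi$ are convex and $1$-Lipschitz. Therefore $|X_t|\le\eta_t|\xi_t|$, $\mathbb E[X_t\mid\mathcal F_{t-1}]\ge0$, and

$$\psi(\Pi_te_{t+1})\ge\psi(\Pi_te_t)+X_t-\eta_t|G_t|-\delta_t.\tag{17}$$

By (F3) and (14), the sums of $X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$ and of $\delta_t$ over the window are $o(\sqrt m\,n^{-\alpha+\tau})$. Summing (17) with $\psi=|\cdot|$ and using (6) proves the first inequality in (16).

For the second choice of $\psi$, we have $\nabla^2\psi\succeq5^{-3/2}\ell^{-1}I$ on $\{|u|\le2\ell\}$. The linear Taylor term of $X_t$ has conditional mean zero, and the remainder is nonnegative. Thus, on $\{a_t\le\ell\}$,

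$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\frac{c\eta_t^2}{\ell}\,\mathbb E\big[|\Pi_t\xi_t|^2\mathbf 1\{\eta_t|\xi_t|\le\ell\}\,\big|\,\mathcal F_{t-1}\big]\ge\frac{cn^{-2\alpha}}{\ell},$$

by Assumption 2(b) and (c). Now sum (17). Use $\psi(\Pi_{t+1}e_{t+1})\ge\psi(\Pi_te_{t+1})$, which follows from (6), and $\ell\le\psi(u)\le\ell+|u|$. This proves the second inequality.

**Step 2: the error falls to order $h_n$.** Let $n$ be a power of two, and put $Y_n=\sqrt{\mathcal E_n}+h_n$. For $t\in[n,2n]$, Lemma S.1(i) gives

$$\mathcal E_t\le CY_n^2,\qquad\mathcal E_{2n}\le\mathcal E_t+Ch_n^2,\qquad\sum_{k=n}^{2n-1}\eta_k|G_k|^2\le CY_n^2.\tag{18}$$

Take $m=n$. By (14), (18) and Cauchy–Schwarz,

$$W\le Cn^{(1-\alpha)/2}Y_n,\qquad\frac1n\sum_{t=n}^{2n-1}|G_t|\le Cn^{(\alpha-1)/2}Y_n.\tag{19}$$

The fast speed is in use whenever $b_t>\rho_t$, so $\omega_tb_t\ge Kt^{-(\alpha+1)/2}(b_t-\rho_t)$ for every $t$. The first inequality in (16) now gives

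$$\frac1n\sum_{t=n+1}^{2n}b_t\le\rho_n+\frac CKY_n.$$

Average (15) over $n<t<2n$ and use the middle bound in (18). The result is

$$Y_{2n}\le Ch_n+C\big(n^{(\alpha-1)/2}+K^{-1}\big)Y_n.$$

For large $K_0$ and $n$, the coefficient of $Y_n$ is at most $1/2$. Since $h_{2n}\ge h_n/\sqrt2$, it follows that $Y_n\le Ch_n$ for all large dyadic $n$, with $C$ independent of $K$.

**Step 3: the subspace approaches the target.** Keep $m=n$ dyadic. By (19) and Step 2, $W\le Cn^{1-3\alpha/2}$. Apply (16) with $\ell=c_1n^{-\alpha/2}$, where $c_1$ is a small constant independent of $K$. Then $a_t>\ell$ for at least $n/2$ times $t\in(n,2n)$.

Suppose that $b_t>\rho_t$ throughout $(n,2n)$. Summing (5) and (7) gives

$$0\le b_n+\sum_{t\ge n}\delta_t-\tfrac14K(2n)^{-(\alpha+1)/2}\ell n\le(C-cK)h_n.$$

This is impossible if $K_0$ is large. So every late dyadic window contains a time with $b_t\le\rho_t$. By (5) and (14), $b_t=O(\rho_t)$ for all $t$.

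Inequality (15) now gives $|G_t|^2\ge c\,\mathcal E_t-O(t^{-\alpha})$. By Lemma S.1(ii),

$$|\Delta_t|=O(t^{-\alpha/2+\varepsilon})\qquad\text{for every }\varepsilon>0.\tag{20}$$

**Step 4: the slow speed suffices.** Let $n$ be any large integer, and take $m=\lceil n^{1-3\tau}\rceil$ and $\ell=n^{-\alpha/2-\tau}$. Since $m\ge n^{\alpha+2\tau}$, (14) and (20) give $W=O(mn^{-3\alpha/2+\varepsilon})$. Choose $\varepsilon<\tau$. By (16), only $o(m)$ times in the window have $a_t\le\ell$.

We always have $\omega_t\ge t^{-\beta_\tau}$. If $b_t>0$ throughout $(n,n+m)$, then (5) and (7) give

$$0\le O(\rho_n)-c\,m\,n^{-\beta_\tau}\ell\le O(n^{-1/2+3\tau})-cn^{-1/2+4\tau},$$

which is false for large $n$. So $b_t$ vanishes somewhere in every late window of this length. By (5) and (14),

$$b_t\le b_t^-=O\big(t^{1-3\tau}\,t^{-3/2+2\tau}\big)=O(t^{-1/2-\tau}).\tag{21}$$

Eventually, then, $b_t^-\le\rho_t$ and $\omega_t=t^{-\beta_\tau}$. This proves part 2.

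**Step 5: the linear expansion.** Let $B_t=(\Pi_tH\Pi_t+I-\Pi_t)^{-1}\Pi_t$ and $B_t'=H^{-1}-B_t$. These matrices are predictable and uniformly bounded. By part 2, their increments are $O(1/t)$.

Since $B_tH\Pi_t=\Pi_t$, we have $e_t=B_tHe_t+O(b_t)$. Equivalently,

$$\Delta_t=B_tH\Delta_t+B_t'H(w_t-x^*)+O(b_t).$$

Insert the recursions for $x_t$, $v_t$ and $w_t$, and use $B_t\Pi_t=B_t$ and Assumption 2(a):

$$\begin{aligned}\Delta_t={}&-B_t\xi(x_t,\zeta_t)-B_t'\xi(v_t,\zeta_t)\\&+B_t\frac{x_t-x_{t+1}}{\eta_t}+B_t'\frac{(v_t-v_{t+1})+H(w_t-w_{t+1})}{\gamma_t}\\&+O\big(b_t+|\Delta_t|^2+|v_t-x^*|^2\big).\end{aligned}$$

Sum over $t\le n$. The second line contributes $o(\sqrt n)$, by (F2) with $\lambda=\alpha$ and with $\lambda=1-\tau$. So does the third line, by (20), (21) and the bound on $v_t-x^*$.

The first line differs from $-H^{-1}\xi(x^*,\zeta_t)$ by a martingale difference. Its conditional variance is bounded and tends to zero by Assumption 2(d), so the sum of these differences is $o(\sqrt n)$ in $L^2$. This proves (8), and the i.i.d. CLT gives (1). ∎

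### A.6 Proof of Theorem 5.1

Put $\beta=(3-\alpha)/2>1$, and let $\mathcal C$ be the event in the statement. We first show that, almost surely on $\mathcal C$,

$$|(I-\Pi_n)(x_n-\theta)|=O(n^{-1/2}).\tag{22}$$

Let $A_t=P_t+p_-(I-\Pi_t)$. Define $y_1=0$ and $y_{t+1}=y_t-\eta_tA_t(y_t+\Pi_t\xi_t)$. Apply Lemma S.1 to the risk $|y|^2/2$. Part (ii), followed by part (i) on dyadic windows, gives

$$|y_t|=O(t^{-\alpha/2+\varepsilon}),\qquad\sum_{t\ge n}\eta_t|y_t|^2=O(n^{1-2\alpha}).\tag{23}$$

Write $\Delta_t=y_t+z_t+u_t$, where $u_t=(I-\Pi_t)\Delta_t$ and $z_t=\Pi_t\Delta_t-y_t$. The recursion $\Delta_{t+1}=\Delta_t-\eta_tP_t(\Delta_t+\xi_t)$ yields

$$u_{t+1}=u_t-(\Pi_{t+1}-\Pi_t)\Delta_{t+1},\qquad z_{t+1}=(I-\eta_tA_t)z_t+(\Pi_{t+1}-\Pi_t)\Delta_{t+1}.$$

Work on $\mathcal C$, and suppose that $\Delta_t=O(t^{-\kappa})$ for some $\kappa\ge0$. By (3) and (F1),

$$z_t=O(t^{\alpha-\beta-\kappa}),\qquad u_t=u_\infty+O(t^{1-\beta-\kappa})$$

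for some limit $u_\infty$. Lemma S.1(i) allows $\kappa=0$. Hence $\Delta_t\to u_\infty$, and $\bar x_n\to\theta$ forces $u_\infty=0$.

Thus $\Delta_t=O(t^{-\kappa})$ implies $\Delta_t=y_t+O(t^{-\kappa-(\beta-1)})$. Finitely many applications of this implication, together with (23), give $\Delta_t=y_t+O(t^{-\alpha/2})$. Consequently $\sum_{t\ge n}\eta_t|\Delta_t|^2=O(n^{1-2\alpha})$. Since $\sum_{t>n}t^{-2\beta}/\eta_t=O(n^{2\alpha-2})$, Cauchy–Schwarz gives

$$|u_n|=O\Big(\sum_{t>n}t^{-\beta}|\Delta_t|\Big)=O\big(n^{\alpha-1}\,n^{1/2-\alpha}\big).$$

This is (22).

Now give $\theta$ the prior $\mathcal N(0,I)$, with $\mathcal F_t$ still generated by the data alone. For an integer $j$, let

$$E_j=\big\{|(I-\Pi_n)(x_n-\theta)|\le jn^{-1/2}\text{ for all }n\big\}.$$

Given $\mathcal F_{n-1}$, the parameter $\theta$ is Gaussian with covariance $I/n$, while $x_n$ and $\Pi_n$ are known. Projecting onto a unit vector in $U_n^\perp$ gives

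$$\mathbb P(E_j\mid\mathcal F_{n-1})\le\mathbb P(|\mathcal N(0,1)|\le j)<1.$$

By the law of large numbers, $\theta$ is $\mathcal F_\infty$-measurable up to a null set, and so is $E_j$. By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{E_j}$. Hence $\mathbb P(E_j)=0$ for every $j$.

By (22), $\mathbb P(\mathcal C)=0$. Fubini's theorem then gives $\mathbb P_\theta(\mathcal C)=0$ for almost every $\theta$. ∎

### A.7 Proof of Theorem 5.3

Here we write $\Delta_t=y_t-y^*$ and $\bar\Delta_t=\bar y_t-y^*$.

*Consequences of any eventual rate $\beta>1$.* The sequence $y_t$ follows (2) with the uniformly positive definite matrix $P_t^{yy}$. Lemma S.1(ii) gives $\Delta_t=O(t^{-\alpha/2+\varepsilon})$. Moreover,

$$\Delta_t=\eta_t^{-1}(P_t^{yy}H)^{-1}(\Delta_t-\Delta_{t+1})-H^{-1}\xi_t+O(|\Delta_t|^2).$$

As in Step 5 above, (F2) and Assumption 2(d) give the expansion (8) for $\bar y_n$.

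The increments of $J_t$ are $O(t^{-\beta})$, so $J_t=J_\infty+O(t^{1-\beta})$. Replace $J_\infty$ by $J_{\lfloor\sqrt n\rfloor}$, and discard the first $\lfloor\sqrt n\rfloor$ terms in (8). Both changes are $o_P(1)$, and the resulting quantities are independent. So $(\sqrt n\,\bar\Delta_n,J_\infty)$ converges in law to $(Z,J_\infty)$, with independent components.

Finally, summing (9) by parts shows that $z_t$ converges and that

$$z_t-z_\infty=J_t\Delta_t+\sum_{s>t}(J_s-J_{s-1})\Delta_s.\tag{24}$$

*Part 1.* By (24), $z_t-z_\infty=J_\infty\Delta_t+O(t^{1-\beta-\alpha/2+\varepsilon})$. For $\beta>(3-\alpha)/2$ and small $\varepsilon$, the average of the error terms is $o(n^{-1/2})$. This proves part 1.

*Part 2.* Put $c=(\beta-1)/2$ and $J_1=0$, and define

$$J_t=J_{t-1}+ct^{-\beta}\operatorname{sgn}(y_t-\bar y_t),\qquad P_t=\begin{pmatrix}1&J_t\\J_t&1\end{pmatrix}.$$

Then $|J_t|\le1/2$, so the rule has the stated eigenvalue bounds and rate. Let $\kappa=\beta+\alpha/2-1\in(0,1/2]$.

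We have $\Delta_{t+1}=(1-\eta_t)\Delta_t-\eta_t\xi_t$, with independent standard normal $\xi_t$. So $\Delta_t$ is Gaussian, its mean decays faster than every power of $t$, and $\operatorname{Var}\Delta_t=\eta_t/2+O(1/t)$ by (F1). Consequently $\mathbb E|\Delta_t|\sim\sqrt{\eta_t/\pi}$. Summing $\Delta_t=\eta_t^{-1}(\Delta_t-\Delta_{t+1})-\xi_t$ by parts also gives $\mathbb E|\bar\Delta_t|=O(t^{-1/2})$.

The quantity $\Delta_s\operatorname{sgn}(\Delta_s-\bar\Delta_s)$ differs from $|\Delta_s|$ by at most $2|\bar\Delta_s|$. The series in (24) therefore equals

$$T_t=c\sum_{s>t}s^{-\beta}|\Delta_s|$$

up to an error of order $t^{1/2-\beta}=o(t^{-\kappa})$ in $L^1$. Its mean satisfies $\mathbb ET_t\sim(c/\kappa)\sqrt{\eta_0/\pi}\;t^{-\kappa}$.

To bound the variance, take $s$ large and $s'\ge s$, and put $\Lambda_{s,s'}=\prod_{k=s}^{s'-1}(1-\eta_k)$. The conditional mean of $|\Delta_{s'}|$ given $\Delta_s$ is a $\Lambda_{s,s'}$-Lipschitz function of $\Delta_s$. Hence

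$$\big|\operatorname{Cov}(|\Delta_s|,|\Delta_{s'}|)\big|\le\Lambda_{s,s'}\operatorname{Var}\Delta_s.$$

Telescoping gives $\sum_{s'\ge s}\eta_{s'}\Lambda_{s,s'}\le1$, and so $\sum_{s'\ge s}(s')^{-\beta}\Lambda_{s,s'}=O(s^{\alpha-\beta})$. It follows that $\operatorname{Var}T_t=O(t^{1-2\beta})=o(t^{-2\kappa})$.

For the first term in (24), summation by parts gives

$$\sum_{t\le n}(J_t-J_\infty)\Delta_t=(J_n-J_\infty)\,n\bar\Delta_n-\sum_{t<n}(J_{t+1}-J_t)\,t\bar\Delta_t.$$

This is of order $n^{3/2-\beta}=o(n^{1-\kappa})$ in $L^1$. Averaging (24), we conclude that

$$n^\kappa\big\{\bar z_n-z_\infty-J_\infty\bar\Delta_n\big\}\longrightarrow c_*=\frac{\beta-1}{2\kappa(1-\kappa)}\sqrt{\frac{\eta_0}{\pi}}\qquad\text{in }L^1.$$

We have $\kappa=1/2$ at $\beta=(3-\alpha)/2$, and $\kappa<1/2$ for smaller $\beta$. Together with the joint limit of $(\sqrt n\,\bar\Delta_n,J_\infty)$, this gives the last two assertions. ∎
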